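# Certificates without Coverage: Optimal Wasserstein Radii for Distributionally Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust federated learning minimizes the worst expected loss over all mixtures of client-wise Wasserstein balls. The optimal value is known to bound the deployment risk when these mixtures cover the deployment distribution, which requires radii that decay very slowly for high-dimensional data. We ask how large the radii must be for the bound itself to hold. Consider $n$ equally weighted clients with $k$ samples each, $p$-Wasserstein heterogeneity $\delta$, a support of unit diameter, and a loss convex in $d$ parameters. Once $n$ exceeds a constant multiple of $d$, the smallest radius valid for all losses and data dimensions satisfies
$$\varepsilon_\star^p\asymp \frac dn\Big(\delta^p+\frac1k\Big).$$
We find its exact asymptotic value in two extreme cases and identify two thresholds. With $n\le d$ even slightly heterogeneous clients, only the trivial radius works, whereas $n\ge d+2$ clients remove the curse of dimensionality. For identical clients, $\varepsilon_\star^p$ drops from order $k^{-1/2}$ to order $k^{-1}$ as the allowed failure probability crosses $2^{-n}\sum_{j\le d}\binom nj$.

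## 1. Introduction

Federated models are trained on small local samples and deployed under an unknown mixture of clients. Liu, Li, You and Cherukuri [1, 2] address both uncertainties by placing a Wasserstein ball around each local empirical distribution and optimizing against all mixtures of these balls. Their model extends the fixed-weight model of Ibrahim et al. [3]. Its main statistical guarantee is a *certificate*: with high probability, the robust optimal value is at least the deployment risk of the robust solution.

These works derive the certificate from coverage of the deployment distribution, as in [4]. Every member of the ambiguity set, however, lies within the largest radius of a distribution on the $N$ sample points. Covering the uniform distribution on an $m$-dimensional cube therefore requires a radius of order at least $N^{-1/m}$.

For a single ball, Gao [5], Azizian et al. [6] and Le and Malick [7] avoid this rate through uniform concentration. The general exact bound in [7] requires a transport budget of order $k^{-1/2}$ for $k$ samples. These results hold for all models at once and do not need convexity. Their constants depend on the loss or on the unknown distribution, and applying them client by client gains nothing from a large federation.

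A second source of protection is the maximum over clients. The largest of several independent batch estimates is a natural confidence bound, an idea used in [8]. Scenario theory [9, 10] similarly bounds the probability that a new scenario exceeds a convex min–max value. Non-identically distributed scenarios are treated in [11] under finiteness or Lipschitz assumptions. A small violation probability does not by itself bound an expected loss, and the clients that determine the solution may be completely overfitted.

In this paper, we determine the radius needed to absorb these two effects. Table 1 compares the guarantees. The contributions are as follows.

1. We prove exact certificates at radii that depend on neither the loss nor the data dimension. They allow unequal sample sizes, radii and deployment weights, and yield a certificate for the penalized problem of [1].
2. We prove matching lower bounds. The critical budget $\varepsilon_\star^p$ is asymptotically $d/N$ for identical clients, and $1-(1-d/n)^2$ for arbitrary clients with one sample each.
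3. We locate two transitions in the number of clients, near $n=d$ and $n=2d$.

**Table 1.** Sufficient radii for an exact certificate at a fixed confidence level.

| Approach | Order of radius | Loss-independent | Rate improves with $n$ | Valid at |
|---|---|---|---|---|
| Coverage [1–3], $m>2p$ | $\varepsilon\asymp k^{-1/m}$ | ✓ | × | all models |
| [7], applied per client | $\varepsilon^p\asymp k^{-1/2}$ | × | × | all models |
| This paper | $\varepsilon^p\asymp\frac dn(\delta^p+\frac1k)$ | ✓ | ✓ | the minimizer, for convex losses |

**Notations:** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The probability simplex in $\mathbb R^n$ is $\Delta_{n-1}$, and $\|\cdot\|$ is the Euclidean norm. The binary relative entropy is $\mathrm{kl}(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$.

## 2. Problem statement

### 2.1 The robust problem

Client $i\in[n]$ holds $N_i$ independent samples from $\mathbb P_i$, with empirical distribution $\widehat{\mathbb P}_i$. The datasets are independent and $N=\sum_iN_i$. The deployment distribution is $\mathbb P=\sum_i\alpha_i^\star\mathbb P_i$ with $\alpha^\star\in\Delta_{n-1}$. Fix $p\in[1,\infty)$, and let $W_p$ be the Euclidean $p$-Wasserstein distance. The following assumption is in force throughout.

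**Assumption 1.**

1. The support $\Xi\subset\mathbb R^m$ and the feasible set $\mathcal X\subset\mathbb R^d$ are nonempty, convex and compact, and $\operatorname{diam}\Xi\le1$.
2. The loss $\ell:\mathcal X\times\Xi\to\mathbb R$ is continuous, and convex in its first argument.
3. For some $\delta\in[0,1]$, we have $W_p(\mathbb P_i,\mathbb P_j)\le\delta$ for all $i,j$.

The unit diameter is a normalization, and $\delta=1$ allows arbitrary clients. Given radii $\varepsilon_i\ge0$, define
$$R_i(x)=\max\big\{\mathbb E_{\mathbb Q}[\ell(x,\xi)]:\ W_p(\mathbb Q,\widehat{\mathbb P}_i)\le\varepsilon_i\big\}.$$
Each $R_i$ is convex and continuous. Since expectations are linear under mixing, the problem of [1] is
$$J^{\mathrm{DRO}}=\min_{x\in\mathcal X}\max_{i\in[n]}R_i(x).\tag{MW-DRO}$$
Let $x^{\mathrm{DRO}}$ be its minimizer of least norm, and let $J^{\mathrm{OSP}}=\mathbb E_{\mathbb P}[\ell(x^{\mathrm{DRO}},\xi)]$.

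### 2.2 The critical radius

Fix $\beta\in(0,1)$. Suppose that $N_i=k$ and $\alpha_i^\star=1/n$ for all $i$. The *critical radius* $\varepsilon_\star=\varepsilon_\star(n,k,d,\delta,\beta)$ is the infimum of the common radii for which
$$\Pr\big(J^{\mathrm{OSP}}\le J^{\mathrm{DRO}}\big)\ge1-\beta$$
holds for every $m$ and every instance of Assumption 1. A unit ball contains every distribution on $\Xi$, so $\varepsilon_\star\le1$. We study two questions.

1. **Size of the radius:** How does $\varepsilon_\star$ depend on $n$, $k$, $d$ and $\delta$?
2. **Size of the federation:** How many clients are needed before the maximum over clients can replace coverage?

## 3. Out-of-sample performance guarantees

### 3.1 Certificates without coverage

In this section, sample sizes, radii and weights may be unequal. Put $k=\min_iN_i$, $\varepsilon=\min_i\varepsilon_i$ and $h=d+1$, and assume $n\ge d+2$. Define $v\in(h/n,1)$ and $\tau$ by
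$$n\,\mathrm{kl}(h/n,v)=\ln(1/\beta),\qquad \tau=h+(n-h)v.$$
The inequality $\mathrm{kl}(a,v)\ge(v-a)^2/(2v)$, valid for $v\ge a$, gives
$$nv\le h+\sqrt{2h\ln(1/\beta)}+2\ln(1/\beta).\tag{1}$$
Hence $\tau=O(d+\ln(1/\beta))$. The deployment weights enter only through the total weight of the $\tau$ heaviest clients,
$$A(\alpha)=\max\Big\{\alpha^\top u:\ u\in[0,1]^n,\ \sum_iu_i\le\tau\Big\}\le\min\{1,\tau\max_i\alpha_i\}.$$

**Theorem 1 (Certificates without Coverage).** For each $\gamma\in(0,1/4]$ there is a constant $C_\gamma$, depending only on $\gamma$, with the following property. With probability at least $1-\beta$,
$$\sum_i\alpha_i\,\mathbb E_{\mathbb P_i}[\ell(x^{\mathrm{DRO}},\xi)]\le J^{\mathrm{DRO}}$$
simultaneously for all $\alpha\in\Delta_{n-1}$ that satisfy at least one of these conditions:

- **(a)** $\varepsilon^p\ge A(\alpha)$;
- **(b)** $\delta=0$, $v\le1/13$ and $\varepsilon^p\ge \dfrac{v}{(1-v)k}$;
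- **(c)** $v\le\frac12-\gamma$ and $\varepsilon^p\ge C_\gamma A(\alpha)\big(\delta^p+\frac1k\big)$;
- **(d)** $\varepsilon^p\ge\delta^p+\sqrt{\frac2k\ln\frac3{1-v}}$.

*Proof.* See Appendix A.

**Remark 1.** Take $d=4$, $n=1000$, $k=100$ and $\beta=0.05$, so that $v<0.0126$. By (a), $\varepsilon^p=0.018$ certifies the uniform mixture of arbitrary clients. By (b), $\varepsilon^p=1.3\times10^{-4}$ suffices for identical clients. Both statements hold for every convex loss and every data dimension.

### 3.2 Tightness and the penalized problem

**Corollary 1 (Certificate Gap).** Suppose that $\alpha^\star$ satisfies one of (a)–(d), and that every $\ell(x,\cdot)$ is $L_\xi$-Lipschitz. Let $J^\star=\min_x\mathbb E_{\mathbb P}[\ell(x,\xi)]$. With probability at least $1-2\beta$,
$$J^\star\le J^{\mathrm{OSP}}\le J^{\mathrm{DRO}}\le J^\star+L_\xi\Big(\max_i\varepsilon_i+\delta+\sqrt{\tfrac{\ln(n/\beta)}{2k}}\Big).$$

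The algorithm of [1] targets the penalized problem $J^{\mathrm{pen}}=\min_x\max_iF_i(x)$, where $\rho_i>0$ and
$$F_i(x)=\sup_{\mathbb Q}\big\{\mathbb E_{\mathbb Q}[\ell(x,\xi)]-\rho_iW_p^p(\mathbb Q,\widehat{\mathbb P}_i)\big\}.$$
Let $x^{\mathrm{pen}}$ be its minimizer of least norm.

**Corollary 2 (Penalized Certificate).** Let $\varepsilon$ be any number for which $\alpha^\star$ satisfies one of (a)–(d). With probability at least $1-\beta$,
$$\mathbb E_{\mathbb P}[\ell(x^{\mathrm{pen}},\xi)]\le J^{\mathrm{pen}}+\varepsilon^p\max_i\rho_i.$$

*Proof.* See Appendix A.3 for both corollaries.

**Remark 2.** The gap bound of [1] is $L_\xi(2\max_i\varepsilon_i+\delta)$, at radii of order $k^{-1/m}$ when $m>2p$. Corollary 1 removes the dependence on $m$. Its last term accounts for the maximum over clients, which remains conservative however small the radii are.

## 4. Optimality of the radii

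We return to equal sample sizes and uniform weights.

### 4.1 Matching lower bounds

**Theorem 2 (Critical Radius).** Let $d\ge2$ and $n\ge d+2$.

1. If $e^{-d}\le\beta<1/2$ and $v\le\frac12-\gamma$ with $\gamma\in(0,1/4]$, then for all $k$ and $\delta$,
$$\frac{d}{3n}\Big(\delta^p+\frac1k\Big)\le\varepsilon_\star^p\le7C_\gamma\,\frac dn\Big(\delta^p+\frac1k\Big).$$
The condition on $v$ holds with $\gamma=1/4$ whenever $n\ge24d$.
2. Let $\delta=0$ and fix $\beta$. If $d\to\infty$ and $d/n\to0$, then $\varepsilon_\star^p=(1+o(1))\,d/N$, uniformly in $k$.
3. Let $\delta=1$ and $k=1$, and fix $\beta$. If $n\to\infty$ and $d/n\to\theta\in(0,1)$, then $\varepsilon_\star^p\to1-(1-\theta)^2$.

*Proof.* See Appendix B.

**Remark 3.** The two terms in part 1 have different causes. A convex problem can memorize the entire datasets of $d$ clients, which costs $\delta^pd/n$ regardless of $k$. It can also memorize about $d$ rare observations, which costs $d/N$. For general weights, the first construction shows that $\varepsilon^p$ must be at least $\delta^p$ times the weight of the $d$ heaviest clients. Some control of the largest deployment weights is therefore necessary for radii below $\delta$.

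### 4.2 Thresholds in the number of clients

Define $\beta_0(n,d)=2^{-n}\sum_{j=0}^d\binom nj$.

**Theorem 3 (Three Regimes).** Fix $n$, $d$, $p$ and $\beta$. All asymptotic statements refer to $k\to\infty$.

1. If $2\le n\le d$ and $\delta>0$, then $\varepsilon_\star=1$ for every $k$. If $n\ge d+2$, then $\varepsilon_\star^p\le\delta^p+O(k^{-1/2})$.
2. If $n\ge d+2$, $\delta=0$ and $\beta<\beta_0(n,d)$, then $\varepsilon_\star^p=\Theta(k^{-1/2})$.
3. If $n\ge d+2$, $\delta=0$ and $\beta>\beta_0(n,d)$, then $\varepsilon_\star^p=\Theta(k^{-1})$.

*Proof.* See Appendix B.

**Remark 4.** For fixed $\beta$ and large $d$, the second transition occurs at $n=2d+O(\sqrt d)$. Thus the constant $1/2$ in Theorem 1(c) cannot be increased. The fast regime is also available to a centralized learner, who can split an i.i.d. sample into batches and treat them as clients.

## 5. Conclusion

For convex losses, the worst-case mixture provides most of the statistical protection in (MW-DRO). The Wasserstein balls need only pay for what $d$ parameters can memorize, which is a budget of order $\frac dn(\delta^p+\frac1k)$.

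The guarantees concern the exact least-norm minimizer, and the constant $C_\gamma$ has not been optimized. The lower bounds concern radii valid for all losses and data dimensions, so a particular loss may admit smaller ones. We have not settled the boundary cases $n=d+1$ and $\beta=\beta_0(n,d)$.

# Appendix

## A. Proofs of out-of-sample performance guarantees

### A.1 Auxiliary lemmas

The first lemma is a scenario bound of a familiar type. Its proof adapts the hold-out argument for stable compression schemes [12].

**Lemma A.1 (Violation Probabilities).** Let $H_1,\dots,H_n$ be independent random continuous convex functions on $\mathcal X$, with $n\ge d+2$. Put $V_i(x,t)=\Pr(H_i(x)>t)$. Let $z^*=(x^*,t^*)$ consist of the least-norm minimizer and the minimum of $\max_iH_i$. With probability at least $1-\beta$,
$$\sum_iV_i(z^*)\le\tau\qquad\text{and}\qquad\min_iV_i(z^*)<v.$$

*Proof.* Let $\mathcal K_i\subset\mathbb R^{d+1}$ be the epigraph of $H_i$. For nonempty $S\subseteq[n]$, define $z_S$ in the same way as $z^*$, using only the indices in $S$. The convex set
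$$\{(x,t):t<t^*\}\cup\{(x,t^*):\|x\|<\|x^*\|\}$$
misses the nonempty set $\bigcap_i\mathcal K_i$. By Helly's theorem, it misses $\bigcap_{i\in I}\mathcal K_i$ for some $I$ with $|I|=h$. Consequently, $z_S=z^*$ whenever $S\supseteq I$.

For $T\subsetneq[n]$, set
$$Y_T=\prod_{i\in T}\frac{\mathbf 1\{z_{T^c}\in\mathcal K_i\}}{1-V_i(z_{T^c})},$$
with $0/0=0$. Conditioning on $(H_i)_{i\notin T}$ shows that $Y_T$ is almost surely finite and $\mathbb EY_T\le1$. Let $q=1-h/(nv)\in(0,1)$, and define $Y=\sum_Tq^{|T|}(1-q)^{n-|T|}Y_T$. Then $\mathbb EY\le1$. Keeping only the sets $T$ disjoint from $I$ gives
$$Y\ge(1-q)^h\prod_{i\notin I}\frac{1-(1-q)V_i(z^*)}{1-V_i(z^*)}.$$
The function $u\mapsto\ln\frac{1-(1-q)u}{1-u}$ is increasing and convex on $[0,1)$. If the average of $V_i(z^*)$ over $i\notin I$ is at least $v$, Jensen's inequality yields
$$Y\ge\Big(\frac h{nv}\Big)^h\Big(\frac{1-h/n}{1-v}\Big)^{n-h}=\frac1\beta.$$
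By Markov's inequality, this average is below $v$ with probability at least $1-\beta$. Bounding $V_i$ by $1$ for $i\in I$ completes the proof. ∎

**Lemma A.2 (Trimmed Sums).** For every $\pi<1/2$ there is an integer $K$ with the following property. For any $k$ and any i.i.d. bounded nonnegative $G_1,\dots,G_k$ with mean $\mu$, the sum remaining after deletion of the $\min\{K,k\}$ largest terms is at most $k\mu$ with probability at least $\pi$.

*Proof.* Let $K=3L$, where the integer $L$ is chosen below. We may assume $k>3L$. Write $G_j=F^{-1}(U_j)$, where $F^{-1}$ is the quantile function and the $U_j$ are independent and uniform on $[0,1]$. Set
$$t=F^{-1}(1-2L/k),\qquad W=\sum_j\min\{G_j,t\},\qquad B=\#\{j:U_j>1-2L/k\}.$$
By Chebyshev's inequality, $L\le B\le3L$ except with probability $2/L$. On this event the trimmed sum is at most $W-Bt\le W-Lt$.

Let $\sigma^2=\operatorname{Var}W$. If $\sigma\le t\sqrt L$, Chebyshev's inequality gives $\Pr(W\le\mathbb EW+Lt)\ge1-1/L$. Otherwise we use the Berry–Esseen theorem. The absolute third central moments of the summands add up to at most $t\sigma^2$, so
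$$\Pr(W\le\mathbb EW)\ge\tfrac12-t/\sigma\ge\tfrac12-L^{-1/2}.$$
Since $\mathbb EW\le k\mu$, the required probability is at least $\frac12-L^{-1/2}-2/L$ in both cases. This exceeds $\pi$ for large $L$. ∎

The next lemma shows that an average which rarely falls below a threshold keeps half of its expected surplus, up to a correction of order $1/k$. The stopping argument is in the style of Hoffmann-Jørgensen [13].

**Lemma A.3 (Surplus Inequality).** Let $S$ be the average of i.i.d. bounded nonnegative $G_1,\dots,G_k$ with mean $\mu$. If $\Pr(S<1)\le V\le1/12$, then
$$\mu-1\ge\tfrac12\mathbb E(S-1)_+-3V/k.$$

*Proof.* Put $U=\mathbb E(S-1)_+$ and $B=\mathbb E(1-S)_+$, so that $\mu-1=U-B$. Let
$$w=\mathbb E(S-\mu)_+=\mathbb E(\mu-S)_+\le\max\{U,B\}.$$
If $w=0$, then $S=\mu\ge1$ and the claim is immediate. Assume $w>0$.

The martingale $M_j=\mathbb E[S\mid G_1,\dots,G_j]$, $0\le j\le k$, has increments at least $-\mu/k$. The remainder $S-M_j$ is centered and independent of $G_1,\dots,G_j$. By Jensen's inequality, its positive and negative parts have expectation at most $w$.

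Let $\lambda=1-2w$, and let $\sigma$ be the first $j$ with $M_j<\lambda$, or $\infty$ if there is none. Given $\sigma=j$, Markov's inequality gives $S-M_j\le2w$, and hence $S<1$, with probability at least $1/2$. Therefore $\Pr(\sigma\le k)\le2V$. As $M_0$ is deterministic, this forces $\sigma\ge1$. Thus $M_\sigma\ge\lambda-\mu/k$ on $\{\sigma\le k\}$. Since $S<\lambda$ implies $\sigma\le k$,
$$B\le2wV+\mathbb E(\lambda-S)_+\le2wV+2V(\mu/k+w)=4Vw+2V\mu/k.$$

If $B>U$, then $\mu<1$ and $B\le B/3+2V/k$, so $B\le3V/k$. If $B\le U$, then $\mu\le1+U$ gives $B\le6VU+2V/k\le U/2+2V/k$. In both cases $B\le U/2+3V/k$. ∎

We also use two published inequalities.

- **Feige [14].** If $X$ is a sum of independent nonnegative variables, each with mean at most $1$, then $\Pr(X<\mathbb EX+\eta)\ge\min\{\eta/(1+\eta),1/13\}$ for every $\eta>0$.
- **Dvoretzky–Kiefer–Wolfowitz–Massart [15].** The empirical distribution function of $k$ i.i.d. real variables is uniformly within $u$ of the true one with probability at least $1-2e^{-2ku^2}$.

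### A.2 From violation probabilities to expected loss

**Proposition A.4.** Fix a deterministic pair $(x,t)$, and let all radii equal $\varepsilon$. Suppose that numbers $V_i\in[0,1]$ satisfy
$$\Pr(R_i(x)>t)\le V_i,\qquad\sum_iV_i\le\tau,\qquad\min_iV_i<v.$$
Then $\sum_i\alpha_i\mathbb E_{\mathbb P_i}[\ell(x,\xi)]\le t$ under each of the conditions (a)–(d).

*Proof.* Let $\xi^\circ$ maximize $f=\ell(x,\cdot)$. We may assume $f(\xi^\circ)>t$. Define
$$g=\frac{f(\xi^\circ)-f}{f(\xi^\circ)-t}\ge0,\qquad\mu_i=\mathbb E_{\mathbb P_i}g,\qquad S_i=\mathbb E_{\widehat{\mathbb P}_i}g.$$
We must show that $\sum_i\alpha_i\mu_i\ge1$. Write $s=\varepsilon^p$ and $A=A(\alpha)$, and note that $\sum_i\alpha_iV_i\le A$.

The event $\mathcal E_i=\{R_i(x)\le t\}$ says that $\mathbb E_{\mathbb Q}g\ge1$ throughout the $i$th ball. Some $\mathcal E_i$ has positive probability and $g(\xi^\circ)=0$, so $s<1$. Moving a fraction $s$ of every sample to $\xi^\circ$ stays within the ball. Hence
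$$(1-s)S_i\ge1\quad\text{on }\mathcal E_i.\tag{2}$$

*Condition (a).* By (2), $\mu_i\ge(1-V_i)/(1-s)$. Thus $\sum_i\alpha_i\mu_i\ge(1-A)/(1-s)\ge1$.

*Condition (b).* All $\mu_i$ are equal. If they are below $1$, Feige's inequality with $\eta=N_is$ gives
$$\Pr(S_i<1+s)\ge\min\Big\{\frac{ks}{1+ks},\frac1{13}\Big\}\ge v.$$
By (2), $V_i\ge v$ for all $i$, a contradiction.

*A coupling for (c) and (d).* Choose $j$ minimizing $\mu_j$ and put $b=1-\mu_j$. We may assume $b>0$. Fix a client $i$. Extend its samples $X_l$ to i.i.d. pairs $(X_l,Y_l)$ drawn from an optimal coupling of $\mathbb P_i$ and $\mathbb P_j$. The average $\hat c$ of $\|X_l-Y_l\|^p$ has mean at most $\delta^p$.

Let $\widehat{\mathbb Q}$ be the empirical distribution of the $Y_l$. Form $\mathbb Q^u$ from it by moving to $\xi^\circ$ the mass $\min\{u,1\}$ on which $g$ is largest. Transporting directly from the $X_l$ gives
$$W_p^p(\mathbb Q^u,\widehat{\mathbb P}_i)\le\hat c+u.\tag{3}$$

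*Condition (d).* Take $u=\sqrt{\ln(3/(1-v))/(2k)}$, so that $s\ge\delta^p+2u$. By Hoeffding's inequality and [15], with probability at least $1-3e^{-2ku^2}=v$ we have $\hat c\le\delta^p+u$ and
$$\mathbb Q^u(g>y)=\big(\widehat{\mathbb Q}(g>y)-u\big)_+\le\mathbb P_j(g>y)\quad\text{for all }y\ge0.$$
On this event $\mathbb Q^u$ lies in the ball and $\mathbb E_{\mathbb Q^u}g\le\mu_j<1$. Again $V_i\ge v$ for all $i$, a contradiction.

*Condition (c).* Take $K$ from Lemma A.2 with $\pi=\frac12-\frac\gamma2$, and enlarge it so that $K\ge2/\gamma$. Set $C_\gamma=576K$, $\kappa=K(\delta^p+1/k)$ and $\mathbb Q=\mathbb Q^{K/N_i}$. Lemma A.2, Markov's inequality for $\hat c$, and (3) show that, with probability at least $\frac12-\gamma$,
$$W_p^p(\mathbb Q,\widehat{\mathbb P}_i)\le\kappa\qquad\text{and}\qquad\mathbb E_{\mathbb Q}g\le1-b.\tag{4}$$
If $s\ge\kappa$, then $V_i\ge\frac12-\gamma\ge v$ for all $i$, which is impossible. Therefore $a=s/\kappa$ satisfies $576A\le a<1$. Condition (c) also gives $s\ge48A/k$.

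Call client $i$ *good* if $V_i\le1/12$. For a good client, (4) and $\mathcal E_i$ hold together with probability at least $\frac14-\frac1{12}=\frac16$. On that event $(1-a)\widehat{\mathbb P}_i+a\mathbb Q$ lies in the ball, so
$$(1-a)S_i+a(1-b)\ge1.$$
This implies $S_i-1\ge ab$. By (2), we also have $S_i-1\ge s$ with probability at least $11/12$. Hence $\mathbb E(S_i-1)_+\ge\max\{ab/6,s/2\}$, and Lemma A.3 yields
$$\mu_i-1\ge\frac{ab}{24}+\frac s8-\frac{3V_i}k.$$
The other clients have total weight at most $12A\le1/2$, and each satisfies $\mu_i-1\ge-b$. Summing over all clients,
$$\sum_i\alpha_i(\mu_i-1)\ge b\Big(\frac a{48}-12A\Big)+\Big(\frac s{16}-\frac{3A}k\Big)\ge0.\qquad∎$$

### A.3 Completion of the proofs

*Proof of Theorem 1.* Apply Lemma A.1 with $H_i=R_i$. Shrinking all radii to $\varepsilon$ can only decrease the violation probabilities at a fixed pair $(x,t)$. Proposition A.4 is a deterministic implication, valid for every pair and every $\alpha$. On the event of Lemma A.1, it therefore applies at $(x^{\mathrm{DRO}},J^{\mathrm{DRO}})$. ∎

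*Proof of Corollary 1.* Let $x^\circ$ attain $J^\star$. Since $W_1\le W_p$,
$$R_i(x^\circ)\le\mathbb E_{\widehat{\mathbb P}_i}[\ell(x^\circ,\xi)]+L_\xi\varepsilon_i,\qquad\mathbb E_{\mathbb P_i}[\ell(x^\circ,\xi)]\le J^\star+L_\xi\delta.$$
The range of $\ell(x^\circ,\cdot)$ has length at most $L_\xi$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ no empirical mean exceeds its expectation by more than $L_\xi\sqrt{\ln(n/\beta)/(2k)}$. Combine this with $J^{\mathrm{DRO}}\le\max_iR_i(x^\circ)$ and Theorem 1. ∎

*Proof of Corollary 2.* Apply Lemma A.1 with $H_i=F_i$. At radius $\varepsilon$ we have $R_i\le F_i+\rho_i\varepsilon^p$. Proposition A.4 therefore applies at $(x^{\mathrm{pen}},J^{\mathrm{pen}}+\varepsilon^p\max_i\rho_i)$. ∎

## B. Proofs of Theorems 2 and 3

### B.1 A memorization lemma

The plan is to make the minimizer encode the data, and then to place a large loss at that minimizer on every unobserved atom. Convex spikes at extreme points were used by Feldman [16] against empirical risk minimization. Here the spikes must also be invisible to the Wasserstein adversary, and the minimizer must be unique.

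Let $Z$ be a finite set on a sphere with center $o$ and radius $r_0$. Suppose that $\Xi=\operatorname{conv}(Z\cup\{o\})$ has diameter at most $1$, and fix $r\in(0,r_0)$. Let all $\mathbb P_i$ be supported on $Z$. For a data realization $\omega$, let $Z(\omega)$ be the set of atoms observed by at least one client, and put
$$E(\omega)=\{z\in Z:\operatorname{dist}(z,Z(\omega))>r\}.$$

**Lemma B.1 (Memorization).** Let $\ell_0(\cdot,z)$, $z\in Z$, be continuous and convex on $\mathcal X$. Let $\Omega$ be a set of realizations such that:

- for $\omega\in\Omega$, the function $\max_i\mathbb E_{\widehat{\mathbb P}_i}[\ell_0(\cdot,z)]$ has a unique minimizer $x(\omega)$, which is an extreme point of $\mathcal X$;
- for $\omega,\omega'\in\Omega$, the equality $x(\omega)=x(\omega')$ implies $Z(\omega)=Z(\omega')$.

Then for every $\eta>0$ there is a loss satisfying Assumption 1 such that, for all $\omega\in\Omega$ and all common radii $\varepsilon\le r$, problem (MW-DRO) has a unique minimizer and
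$$J^{\mathrm{OSP}}-J^{\mathrm{DRO}}\ge\mathbb P(E(\omega))-(\varepsilon/r)^p-\eta.$$

*Proof.* Give each $z\in Z$ a twin $z'=z+(r/r_0)(o-z)$, and let $Z'$ be the set of twins. The unique point of the sphere nearest to $z'$ is $z$, at distance $r$.

The points $x(\omega)$ are extreme and finite in number. Hence there are affine functions $\phi_\omega$ that equal $1$ at $x(\omega)$ and are nonpositive at every $x(\omega')\ne x(\omega)$. For a small $\eta_0>0$, define
$$\lambda_z(x)=\eta_0\ell_0(x,z)+\max_{\omega\in\Omega:\,z\in E(\omega)}\phi_\omega(x)_+,\qquad\lambda_{z'}(x)=\eta_0\ell_0(x,z)+1,$$
where an empty maximum is $0$. By the second hypothesis, the maximum equals $\mathbf 1\{z\in E(\omega)\}$ at $x(\omega)$. The loss
$$\ell(x,\xi)=\max_{y\in Z\cup Z'}\big\{\lambda_y(x)-pr^{-p}\|\xi-y\|\big\}$$
is continuous and convex in $x$, and satisfies $\ell(x,y)\ge\lambda_y(x)$. Moving a fraction $(\varepsilon/r)^p$ of each sample to its twin shows that, for every $x$,
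$$R_i(x)\ge\eta_0\mathbb E_{\widehat{\mathbb P}_i}[\ell_0(x,z)]+(\varepsilon/r)^p.\tag{5}$$

We claim that, for $\omega\in\Omega$, $\zeta\in Z(\omega)$ and $y\in Z\cup Z'$,
$$\lambda_y(x(\omega))\le\eta_0\ell_0(x(\omega),\zeta)+r^{-p}\|y-\zeta\|^p.$$
This is an equality for $y\in\{\zeta,\zeta'\}$. For all other $y$ it is strict at $\eta_0=0$, because points of $E(\omega)$ and other twins are farther than $r$ from $\zeta$. There are finitely many cases, so the claim holds for small $\eta_0$.

The function $r^{-p}\|\cdot-\zeta\|^p$ is $pr^{-p}$-Lipschitz on $\Xi$. The claim therefore gives
$$\ell(x(\omega),\xi)\le\eta_0\ell_0(x(\omega),\zeta)+r^{-p}\|\xi-\zeta\|^p\quad\text{for all }\xi\in\Xi.$$
Integrating against any feasible coupling shows that (5) is an equality at $x(\omega)$. Thus $x(\omega)$ is the unique robust minimizer, and
$$J^{\mathrm{DRO}}\le(\varepsilon/r)^p+\eta_0\max|\ell_0|,\qquad J^{\mathrm{OSP}}\ge\mathbb P(E(\omega))-\eta_0\max|\ell_0|.$$
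Taking $2\eta_0\max|\ell_0|\le\eta$ completes the proof. ∎

### B.2 Two encodings

**Encoding I: entire datasets.** Let $2\le n_0\le\min\{n,d\}$, and let $\mathcal X$ be the unit ball of $\mathbb R^d$. Each client $i\le n_0$ is uniform on $L$ private atoms, on which $\ell_0(x,z)=-a_zx_i$. The numbers $a_z\in(0,1)$ are algebraically independent over the rationals. All other clients are concentrated on one further atom, on which $\ell_0=-1$.

Let $\bar a_i$ be the sample mean of $a_z$ at client $i\le n_0$. The objective is $-\min_{i\le n_0}\bar a_ix_i$. Its unique minimizer is the unit vector proportional to $(1/\bar a_1,\dots,1/\bar a_{n_0},0,\dots,0)$.

Suppose that two realizations, with means $\bar a_i$ and $\bar a_i'$, give the same minimizer. Then $\bar a_i\bar a_j'=\bar a_i'\bar a_j$ for $i\ne j$. By algebraic independence, this is a polynomial identity in the $a_z$. Setting the variables of client $j$ equal to $1$ shows that $\bar a_i$ and $\bar a_i'$ are the same linear form. The observed atoms therefore coincide, and Lemma B.1 applies to all realizations.

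**Encoding II: rare observations.** Let $n\ge d$. Each client puts mass $1-q$ on an ordinary atom and mass $q/L$ on each of $L$ rare atoms. We use two versions: either all clients share the same atoms, or $k=1$ and all atoms are private. Let $\Omega$ be the event that at most $d-1$ draws are rare.

For large constants $H$ and $\Lambda$, take
$$\mathcal X=\{(u,y)\in\mathbb R^{d-1}\times\mathbb R:\ \|u\|^2\le y\le H\}.$$
Let $\ell_0=y$ on ordinary atoms and $\ell_0=y+\Lambda|a_z^\top u-b_z|$ on rare atoms. The vectors $a_z$ are rational, and any $d-1$ or fewer of them are linearly independent. The numbers $b_z$ are linearly independent over the rationals.

For $\omega\in\Omega$, let $I$ be the set of observed rare atoms. Let $u_I$ be the least-norm solution of $a_z^\top u=b_z$, $z\in I$. Writing $2u_I=\sum_{z\in I}\nu_za_z$, we have
$$\|u\|^2=\|u_I\|^2+\|u-u_I\|^2+\sum_{z\in I}\nu_z(a_z^\top u-b_z).$$
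The objective is at least $y+(\Lambda/k)\max_{z\in I}|a_z^\top u-b_z|$, and it equals $y$ when $u=u_I$. Choose $H>\|u_I\|^2$ and $\Lambda\ge k\|\nu\|_1$ for all of the finitely many sets $I$. The unique minimizer is then the extreme point $(u_I,\|u_I\|^2)$.

The coordinates of $u_I$ lie in the rational span of $\{b_z:z\in I\}$. Hence $a_z^\top u_I\ne b_z$ for $z\notin I$, so $u_I$ determines $I$. In the shared version, the ordinary atom is always observed on $\Omega$. In the private version, a client observes its ordinary atom exactly when it observes no rare one. Thus $I$ determines $Z(\omega)$, and Lemma B.1 applies.

### B.3 Proof of Theorem 2

Place the atoms and $o$ at the vertices of a regular simplex with edge length $r_0$. Then $E(\omega)$ is the set of unobserved atoms. In each application of Lemma B.1 we let $L\to\infty$, $r\uparrow r_0$ and $\eta\downarrow0$.

For $\delta>0$, use Encoding I with $n_0=d$ and $r_0=\delta$. The heterogeneity is at most $\delta$, and $\mathbb P(E(\omega))\ge\frac dn(1-k/L)$ for every realization. Hence
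$$\varepsilon_\star^p\ge\delta^pd/n.\tag{6}$$
Encoding the $d$ heaviest clients instead proves the claim in Remark 3.

Next use the shared version of Encoding II with $r_0=1$. The clients are identical, and $\mathbb P(E(\omega))\ge q(1-d/L)$ on $\Omega$. Hence, for every $d\ge1$ and every $\delta$,
$$\varepsilon_\star^p\ge q\quad\text{whenever}\quad\Pr\big(\mathrm{Bin}(N,q)\le d-1\big)>\beta.\tag{7}$$

*Part 1.* By Markov's inequality, (7) applies with $q=d/(2N)$. Together with (6) and $\max\{a,b/2\}\ge(a+b)/3$, this gives the lower bound. Since $h\le3d/2$ and $\ln(1/\beta)\le d$, inequality (1) gives $nv\le5.5d$ and $\tau\le7d$. The upper bound follows from Theorem 1(c) with $A(\alpha^\star)=\tau/n$.

*Part 2.* By (1), $v=(1+o(1))d/n\to0$, so Theorem 1(b) gives the upper bound. For fixed $c\in(0,1)$, Chebyshev's inequality shows that (7) applies with $q=cd/N$ for all large $d$, uniformly in $N$. Let $c\uparrow1$.

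*Part 3.* By (1), $v\to\theta$, so $\tau/n\to1-(1-\theta)^2$. Theorem 1(a) gives the upper bound.

For the lower bound, fix $q\in(0,\theta)$ and use the private version of Encoding II with $r_0=1$. The fraction $\hat q$ of clients with a rare draw tends to $q$ in probability, so $\Pr(\Omega)\to1$. Each such client leaves at least $1-1/L$ of its mass unobserved, and every other client leaves mass $q$. Therefore
$$\mathbb P(E(\omega))\ge\hat q(1-1/L)+(1-\hat q)q.$$
It follows that $\liminf\varepsilon_\star^p\ge1-(1-q)^2$. Let $q\uparrow\theta$. ∎

### B.4 Proof of Theorem 3

*Part 1.* The statement for $n\ge d+2$ is Theorem 1(d). Let $2\le n\le d$ and $\delta>0$. Start from a regular simplex with edge length $r_0<1$, with one vertex $o$ and $L\ge2$ further vertices. Fix $r<r_0$.

Replace each further vertex by a cluster of $n$ distinct points on the sphere of radius $r_0$ about $o$. Make the clusters small enough that each has diameter at most $\delta$, different clusters are more than $r$ apart, and the total diameter is at most $1$. Client $i$ is uniform on the $i$th points of the clusters, so the heterogeneity is at most $\delta$.

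At most $N$ clusters are observed, so $\mathbb P(E(\omega))\ge1-N/L$. Apply Lemma B.1 with Encoding I and $n_0=n$. Letting $L\to\infty$, $r,r_0\uparrow1$ and $\eta\downarrow0$ shows that every $\varepsilon<1$ fails with probability one on some instance.

*Part 2.* The upper bound is Theorem 1(d). For the lower bound, let $w=1/(2\sqrt{d+1})$ and $\Xi=[-w,w]^{d+1}$. All clients are uniform on the vertices of $\Xi$, and $\mathcal X$ is the centered ball of radius $H$ in $\mathbb R^d$. Let $\psi(t)$ be $2t/w$ clipped to $[-1,1]$, and set
$$\ell(x,\xi)=\psi(\xi_0)+\sum_{j=1}^dx_j\psi(\xi_j).$$
Every model has true risk zero. The loss is bounded, and it is constant in $\xi$ within distance $w/2$ of each vertex. Hence there is $C=C(H,d,p)$ such that $\ell(x,\xi)\le\ell(x,\zeta)+C\|\xi-\zeta\|^p$ for all $x$, $\xi$ and all vertices $\zeta$. Thus
$$J^{\mathrm{DRO}}\le\min_x\max_i\mathbb E_{\widehat{\mathbb P}_i}[\ell(x,\xi)]+C\varepsilon^p.$$
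By the central limit theorem, $\sqrt k$ times the first term converges in distribution to
$$Y_H=\min_{\|x\|\le H}\max_i\Big(G_{i0}+\sum_{j=1}^dG_{ij}x_j\Big),$$
where the $G_{ij}$ are independent standard normal variables.

We now use Wendel's symmetry argument [17]. Almost surely, the zero sets of these $n$ affine functions are in general position and cut $\mathbb R^d$ into $\sum_{j\le d}\binom nj$ regions. Each of the $2^n$ sign patterns is equally likely to occur among them. Hence $\Pr(Y_H<0)\uparrow\beta_0(n,d)$ as $H\to\infty$.

Choose $H$ and $c>0$ with $\Pr(Y_H<-c)>\beta$. For all large $k$, every radius with $\varepsilon^p\le c/(C\sqrt k)$ gives $J^{\mathrm{DRO}}<0=J^{\mathrm{OSP}}$ with probability greater than $\beta$.

*Part 3.* The lower bound is (7) with $q=(1-\beta)/(2N)$.

For the upper bound we use the main theorem of Campi and Garatti [9]. It concerns the minimization of a linear function over a closed convex domain in $\mathbb R^h$, subject to $n$ i.i.d. closed convex constraints. Assume that every finite subproblem has a unique solution and a feasible set with nonempty interior. Then the violation probability of the solution exceeds $\pi$ with probability at most $\Pr(\mathrm{Bin}(n,\pi)\le h-1)$.

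Here the $R_i$ are i.i.d. Write $V(x,t)=\Pr(R_1(x)>t)$, and work in the affine hull of $\mathcal X$. For $\lambda>0$, apply the theorem to the minimization of $t$ over the domain $\{x\in\mathcal X,\ t\ge\min\ell+\lambda\|x\|^2\}$, subject to $R_i(x)+\lambda\|x\|^2\le t$. Its solution $x_\lambda$ has violation probability $V(x_\lambda,\max_iR_i(x_\lambda))$.

As $\lambda\downarrow0$, $x_\lambda$ tends to the least-norm minimizer $x^{\mathrm{DRO}}$. Since $V$ is lower semicontinuous, Fatou's lemma gives
$$\Pr\big(V(x^{\mathrm{DRO}},J^{\mathrm{DRO}})>\pi\big)\le\Pr\big(\mathrm{Bin}(n,\pi)\le d\big).$$
As $\beta>\beta_0(n,d)$, the right-hand side is at most $\beta$ for some $\pi<1/2$.

Take $K$ from Lemma A.2 for some $\pi'\in(\pi,1/2)$, and set $\varepsilon^p=K/k$ for $k>K$. Fix $x$, and let $\xi^\circ$ maximize $\ell(x,\cdot)$. Each ball allows the $K$ samples of lowest loss to be moved to $\xi^\circ$. Lemma A.2, applied to $\ell(x,\xi^\circ)-\ell(x,\xi)$, gives
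$$\Pr\big(R_1(x)\ge\mathbb E_{\mathbb P}[\ell(x,\xi)]\big)\ge\pi'.$$
Thus $\mathbb E_{\mathbb P}[\ell(x,\xi)]>t$ implies $V(x,t)>\pi$. The certificate therefore fails with probability at most $\beta$. ∎
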